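\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{cite,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\KL}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cQ}{\overrightarrow{\mathcal{Q}}}

\title{\LARGE\bf A last-step proof of the stationary solution\\
of the nonanticipative rate distortion problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the formula of Charalambous and
Stavrou for the optimal reproduction distribution of the finite-horizon
nonanticipative rate distortion function (RDF). The alphabets are Polish, the
reproduction alphabet is compact, and the distortion is continuous in the
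reproduction. Existence of a minimizer follows from a Hilbert space argument.
When the minimizing kernels are stationary, in a sense that we make precise,
their exponential form follows from one use of the Gibbs identity at the last
time step, with no Gateaux differentials and no dynamic programming. The
formula requires a Lagrange multiplier, which exists except possibly at the
smallest distortion level of finite rate. Examples show that it can fail at
that level, and that stationarity of the source and reproduction processes
cannot replace stationarity of the kernels.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

The nonanticipative RDF is the least mutual information between a source
$X^n=(X_0,\dots,X_n)$ and a reproduction $Y^n$ that meets a fidelity
constraint and is generated without access to future source symbols. It goes
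back to Gorbunov and Pinsker \cite{GP}. Charalambous and Stavrou
\cite[Theorems 2 and 4]{CS} state that the minimum is attained and that, under
a stationarity assumption, each optimal kernel is an exponential tilt of the
corresponding conditional distribution of the output.

Their derivation, developed in \cite{SC,CSA}, rests on compactness of a set of
kernels, a Gateaux differential of directed information, and Lagrange duality.
The work closest to ours is by Stavrou, Charalambous and Kourtellaris
\cite{SCK}. They state a backward recursion for the nonstationary optimum, and
observe that if all its kernels are the same, then all have the form of the
last one. The recursion is studied further in \cite{SCCL}, and Markov sources
on finite alphabets are treated in \cite{HCS}. Steiner, Stewart and
Mat\v{e}jka \cite{SSM} obtain such a recursion for finite alphabets by holding
the output distribution fixed and solving a Bellman equation. Eckstein and
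Pammer \cite{EP} use related recursions in causal optimal transport.

Our purpose is to show how little of this is needed for the result of
\cite{CS}. The paper contains the following.

\noindent{\bf(1)} Existence of a minimizer for a compact reproduction alphabet
and a distortion that is lower semicontinuous in the reproduction, whenever
the fidelity set is nonempty (Theorem~\ref{th:exist}).

\noindent{\bf(2)} The closed form of \cite[Theorem 4]{CS} for a minimizer with
stationary kernels, at every distortion level that has a Lagrange multiplier
(Theorem~\ref{th:main}).

\noindent{\bf(3)} A brief derivation of the recursion of \cite{SCK} on Polish
alphabets, for a negative multiplier and without stationarity
(Theorem~\ref{th:general}). It is not used for (1) or (2).

\noindent{\bf(4)} Examples showing that the two hypotheses in (2) cannot be
dropped.

\noindent{\it Method.} The last kernel influences nothing that comes after it.
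It therefore solves a one-step problem, whose solution is given by the Gibbs
identity, and stationarity passes the solution to earlier times. The passage
is the observation of \cite{SCK}; we reach it without the recursion and
without differentiating. Holding the output distribution fixed is the
classical device of Blahut \cite{Bla} and Csisz\'ar \cite{Csi}. For existence
we use convexity to reduce matters to pointwise limits of kernels, as in
Balder's approach to Young measures \cite{Bal}. Pointwise limits plainly
preserve nonanticipation. For closedness of causal couplings under weak
convergence, see \cite{ABZ} and its references.

\noindent{\it Scope.} Two points in the statement of \cite[Theorem 4]{CS} need
care. First, its parameter $s$ is a maximizer of the dual problem, and such a
maximizer may fail to exist at the smallest distortion level of finite rate.
Second, \cite{CS} requires kernels with different lists of arguments to be
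identical, without saying how they are compared.
Assumption~\ref{as:stat} is our formalization of this requirement. It is
restrictive. Contrary to a remark in \cite{CS}, a stationary source and a
single-letter distortion do not imply the closed form. We do not treat the
realization procedure or the Gaussian example of \cite{CS}.

Section~\ref{sec:form} fixes the setting. Sections~\ref{sec:exist}
and~\ref{sec:opt} prove existence and the closed form, and
Section~\ref{sec:ex} gives the examples.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Formulation on Polish Spaces}\label{sec:form}

Let $\cX_i,\cY_i$, $i=0,\dots,n$, be Polish spaces, let
$\cX_{0,i}$ and $\cY_{0,i}$ be their products up to time $i$, and put $N=n+1$.
The source has distribution $\mu=\otimes_{i=0}^n p_i(dx_i|x^{i-1})$. Let $\cQ$
be the set of nonanticipative kernels
\[
Q(dy^n|x^n)=\otimes_{i=0}^n q_i(dy_i|x^i,y^{i-1}),
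\]
where kernels that agree for $\mu$-almost every $x^n$ are identified. We write
$\E_Q$ for expectation under $\mu\otimes Q$, and $\nu_Q$ for the distribution
of $Y^n$. Inside expectations, kernels at time $i$ are evaluated at the history
$H_i=(X^i,Y^{i-1})$.

The distortion is $d(x^n,y^n)=\sum_{i=0}^n\rho_i(x^i,y^i)$, with Borel
functions $\rho_i$ taking values in $[0,\infty]$. In \cite{CS}, $\rho_i$ is
written $\rho(T^ix^n,T^iy^n)$. With $\KL$ denoting relative entropy, put
\begin{align*}
I(Q)&=\KL(\mu\otimes Q\|\mu\times\nu_Q)
     =\int\KL\big(Q(\cdot|x^n)\|\nu_Q\big)\,d\mu,\\
\ell(Q)&=\E_Q\,d(X^n,Y^n).
\end{align*}
For $Q\in\cQ$, $I(Q)$ is the directed information used in \cite{CS}.

\begin{definition}({\bf Nonanticipative RDF})
With $\inf\emptyset=\infty$,
\begin{equation}\label{eq:rdf}
R(D)=\inf\{I(Q):Q\in\cQ,\ \ell(Q)\le ND\}.
\end{equation}
The constraint set is called the fidelity set.
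\end{definition}

We use the following textbook properties of relative entropy on Polish spaces
\cite{DE}. It is nonnegative and vanishes only when its arguments are equal.
It is jointly convex and jointly lower semicontinuous under weak convergence.
For distributions $\alpha,\beta$ and kernels $a,b$, it obeys the chain rule
\[
\KL(\alpha\otimes a\|\beta\otimes b)=\KL(\alpha\|\beta)+\int\KL(a\|b)\,d\alpha .
\]
The two identities below are also standard.

\begin{lemma}\label{lem:id}
{\bf(1)} For $Q\in\cQ$ and any distribution
$\nu=\otimes_{i=0}^n\nu_i(dy_i|y^{i-1})$,
\begin{equation}\label{eq:chain}
I(Q)+\KL(\nu_Q\|\nu)=\sum_{i=0}^n\E_Q\,\KL(q_i\|\nu_i).
\end{equation}
{\bf(2)} (Gibbs identity.) Let $m$ be a distribution, let $c$ be measurable
with values in $[0,\infty]$, and let $Z=\int e^{-c}dm$. Put
$\gamma=e^{-c}m/Z$ if $Z>0$, and $\gamma=m$ if $Z=0$. For every distribution
$q$,
\begin{equation}\label{eq:gibbs}
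\KL(q\|m)+\int c\,dq=\KL(q\|\gamma)-\log Z .
\end{equation}
\end{lemma}
\begin{IEEEproof}
(1) Expand $\KL(\mu\otimes Q\|\mu\times\nu)$ by the chain rule. Starting with
$Y^n$ gives the left side. The order $X^n,Y_0,\dots,Y_n$ gives the right side.

(2) If $Z>0$ and $q\ll\gamma$, integrate
$\log\frac{dq}{dm}+c=\log\frac{dq}{d\gamma}-\log Z$ against $q$. Otherwise
$q\not\ll m$ or $q\{c=\infty\}>0$, and both sides are infinite.
\end{IEEEproof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Existence of a Minimizing Distribution}\label{sec:exist}

We first recall that nonanticipation is a linear condition; compare
\cite[Lemma 1]{SCK}.

\begin{lemma}\label{lem:lin}
A kernel $Q(dy^n|x^n)$ belongs to $\cQ$ if and only if, for each $i$ and each
bounded continuous $f$ on $\cY_{0,i}$, the integral $\int f(y^i)Q(dy^n|x^n)$
is $\mu$-a.e.\ equal to a Borel function of $x^i$. The set $\cQ$ and the
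functions $I$ and $R$ are convex.
\end{lemma}
\begin{IEEEproof}
For necessity, integrate out $y_n,\dots,y_{i+1}$. Conversely, the condition
says that $X^n\leftrightarrow X^i\leftrightarrow Y^i$ is a Markov chain. Then
so is $X^n\leftrightarrow H_i\leftrightarrow Y_i$. Hence
$q_i=P_{Y_i|H_i}$ is a version of $P_{Y_i|X^n,Y^{i-1}}$, and $Q=\otimes_iq_i$.

The condition is preserved by mixtures, so $\cQ$ is convex. Since $\nu_Q$ is
affine in $Q$, joint convexity of $\KL$ makes $I$ convex. Since $\ell$ is
affine, $R$ is convex.
\end{IEEEproof}

\begin{theorem}({\bf Existence})\label{th:exist}
Suppose $\cY_{0,n}$ is compact, $d(x^n,\cdot)$ is lower semicontinuous for
each $x^n$, and the fidelity set is nonempty. Then the infimum in
(\ref{eq:rdf}) is attained.
\end{theorem}
\begin{IEEEproof}
We may assume $R(D)<\infty$. Let $(f_j)$ be dense in the unit ball of
$C(\cY_{0,n})$. The map $m\mapsto(2^{-j}\int f_j\,dm)_{j\ge1}$ is affine,
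injective and weakly continuous. It identifies the compact set of
distributions on $\cY_{0,n}$ with a compact convex set $\mathcal K$ in the
sequence space $l^2$. Kernels thus become the $\mathcal K$-valued elements of
the Hilbert space $L^2(\mu;l^2)$. For $r>R(D)$, the set
\[
C_r=\{Q\in\cQ:\ I(Q)\le r,\ \ell(Q)\le ND\}
\]
is nonempty, bounded and convex.

It is also closed. Let $Q_k\in C_r$ converge to $Q$ in norm. Along a
subsequence, $Q_k(\cdot|x^n)\to Q(\cdot|x^n)$ in $\mathcal K$, that is, weakly,
for almost every $x^n$. The condition of Lemma~\ref{lem:lin} passes to this
limit, so $Q\in\cQ$. By dominated convergence, $\nu_{Q_k}\to\nu_Q$ weakly.
Lower semicontinuity of $\KL$ and of $d(x^n,\cdot)$, followed by Fatou's lemma
in $x^n$, gives $I(Q)\le r$ and $\ell(Q)\le ND$.

Closed bounded convex subsets of a Hilbert space are weakly compact. The
nested sets $C_r$, $r>R(D)$, therefore have a common point, which is a
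minimizer.
\end{IEEEproof}

\begin{remark}
Conditions (A2) and (A4) of \cite{CS}, the first of which asks for continuity
of the kernels, are not used. Compactness of $\cY_{0,n}$ may be replaced by
compactness of all the sets $\{y^n:d(x^n,y^n)\le t\}$, $t<\infty$. To see
this, embed each $\cY_i$ as a Borel subset of a compact metric space, and put
$d=\infty$ at the new points. Then $d(x^n,\cdot)$ is lower semicontinuous, and
kernels of finite distortion do not charge the new points. This covers squared
error on $\mathbb R^p$, and the coercive case of a question raised in
\cite[Sec.~IV]{ZFGW}.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Form of the Optimal Reproduction}\label{sec:opt}

Fix $D$ with $R(D)<\infty$, and let $Q^*=\otimes_iq_i^*$ be a minimizer in
(\ref{eq:rdf}). Write its output distribution as
$\nu=\otimes_i\nu_i(dy_i|y^{i-1})$. The symbol $\E^*$ and the words ``almost
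surely'' refer to $\mu\otimes Q^*$.

\begin{assumption}\label{as:reg}
The space $\cY_{0,n}$ is compact, and $d(x^n,\cdot)$ is real-valued and
continuous for each $x^n$.
\end{assumption}

\begin{assumption}({\bf Stationarity})\label{as:stat}
All the $\cY_i$ equal one space $\cY$. There are states $S_i=T_i(H_i)$, given
by measurable maps $T_i$ into one measurable space $\mathcal S$, such that:

\noindent{\bf(S1)} for some measurable
$\bar\rho:\mathcal S\times\cY\to[0,\infty]$ and some kernels $\bar q,\bar\nu$
from $\mathcal S$ to $\cY$, almost surely and for every $i$,
\begin{gather*}
\rho_i(H_i,\cdot)=\bar\rho(S_i,\cdot),\qquad
q_i^*(\cdot|H_i)=\bar q(\cdot|S_i),\\
\nu_i(\cdot|Y^{i-1})=\bar\nu(\cdot|S_i);
\end{gather*}
{\bf(S2)} the distribution of each $S_i$ is absolutely continuous with respect
to that of $S_n$.
\end{assumption}

One may think of $S_i$ as the shifted past. Condition (S1) expresses the
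requirement, in \cite[Assumption 2 and the footnote to Theorem 4]{CS}, that the
reproduction and output kernels be the same at all times. Condition (S2) holds
in particular if the states are identically distributed. Without it, (S1)
would say nothing, since one could take $S_i=(i,H_i)$.

With the convention $0\cdot\infty=0$, the dual form of (\ref{eq:rdf}) in
\cite{CS} is
\begin{equation}\label{eq:dual}
\begin{split}
R(D)&=\sup_{s\le0}\ \inf_{Q\in\cQ}L_s(Q),\\
L_s(Q)&=I(Q)-s\big(\ell(Q)-ND\big).
\end{split}
\end{equation}
Call $s\le0$ a \emph{multiplier} if $L_s(Q)\ge R(D)$ for all $Q\in\cQ$ with
$\ell(Q)<\infty$. Any $s$ at which (\ref{eq:dual}) is attained is a
multiplier. Holding $\nu$ fixed, define
\begin{equation}\label{eq:J}
J(Q)=\sum_{i=0}^n\E_Q\Big[\KL(q_i\|\nu_i)-s\int\rho_i\,dq_i\Big].
\end{equation}
Every term of this sum is nonnegative.

\begin{lemma}\label{lem:mult}
{\bf(1)} A multiplier exists if $R(D')<\infty$ for some $D'<D$.

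\noindent{\bf(2)} If $s$ is a multiplier, then $s\ell(Q^*)=sND$, and
\begin{equation}\label{eq:min}
J(Q)\ge J(Q^*)=R(D)-sND
\end{equation}
for all $Q\in\cQ$ with $\ell(Q)<\infty$. If $s<0$, this holds for all
$Q\in\cQ$.
\end{lemma}
\begin{IEEEproof}
(1) The function $R$ is convex, nonincreasing and finite near $D$. It has a
supporting line at $D$, with some slope $Ns\le0$. If $\ell(Q)<\infty$, then
\[
I(Q)\ge R\big(\ell(Q)/N\big)\ge R(D)+s\big(\ell(Q)-ND\big).
\]
(2) Since $Q^*$ is in the fidelity set, $L_s(Q^*)\le I(Q^*)=R(D)$. Equality
must hold, so $s\ell(Q^*)=sND$. By (\ref{eq:chain}),
\[
J(Q)=L_s(Q)-sND+\KL(\nu_Q\|\nu),
\]
and the last term vanishes at $Q^*$. This gives (\ref{eq:min}). If $s<0$ and
$\ell(Q)=\infty$, then $J(Q)=\infty$.
\end{IEEEproof}

\begin{theorem}({\bf Stationary solution})\label{th:main}
Suppose Assumption~\ref{as:reg} holds and $R(D)<\infty$, so that a minimizer
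exists. Let $s$ be a multiplier, and let $Q^*$ be a minimizer satisfying
Assumption~\ref{as:stat}. Put
\[
Z_i(x^i,y^{i-1})=\int e^{s\rho_i(x^i,y^i)}\,\nu_i(dy_i|y^{i-1}).
\]
{\bf(1)} The supremum in (\ref{eq:dual}) is attained at $s$, and the inner
infimum at $Q^*$. Almost surely, for $i=0,\dots,n$,
\begin{equation}\label{eq:form}
q_i^*(dy_i|x^i,y^{i-1})
=\frac{e^{s\rho_i(x^i,y^i)}\,\nu_i(dy_i|y^{i-1})}{Z_i(x^i,y^{i-1})}.
\end{equation}
{\bf(2)} The nonanticipative RDF equals
\begin{equation}\label{eq:value}
R(D)=sND-\sum_{i=0}^n\E^*\log Z_i(X^i,Y^{i-1}).
\end{equation}
If $R(D)>0$, then $s<0$ and $\ell(Q^*)=ND$.
\end{theorem}
\begin{IEEEproof}
Let $\gamma_i$ denote the right side of (\ref{eq:form}).

{\it The last step.} For $K>0$, let $A_K$ be the set of histories
$(x^n,y^{n-1})$ at which $\int\rho_n\,d\gamma_n\le K$. Obtain $Q$ from $Q^*$ by
replacing $q_n^*$ with $\gamma_n$ on $A_K$. The distribution of $H_n$ is
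unchanged, so $\ell(Q)\le\ell(Q^*)+K$ and only the last term of (\ref{eq:J})
changes. By the Gibbs identity (\ref{eq:gibbs}),
\[
J(Q^*)=J(Q)+\E^*\big[\mathbf 1_{A_K}\,\KL(q_n^*\|\gamma_n)\big].
\]
By (\ref{eq:min}), the expectation is zero. Assumption~\ref{as:reg} makes
$\rho_n$ bounded in $y_n$, so the sets $A_K$ exhaust all histories. Hence
$q_n^*=\gamma_n$ almost surely.

{\it Earlier steps.} Let $B$ be the set of $\sigma\in\mathcal S$ at which
$\bar q(\cdot|\sigma)$ is not the normalization of
$e^{s\bar\rho(\sigma,\cdot)}\bar\nu(\cdot|\sigma)$. It is measurable because
the Borel $\sigma$-algebra of $\cY$ is countably generated. By (S1), the events
$\{q_i^*\ne\gamma_i\}$ and $\{S_i\in B\}$ agree almost surely. We have shown
that this event is null for $i=n$. By (S2) it is null for every $i$, which
proves (\ref{eq:form}).

{\it The value.} By (\ref{eq:gibbs}) and (\ref{eq:form}), the $i$th term of
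$J(Q^*)$ is $-\E^*\log Z_i$, so (\ref{eq:min}) gives (\ref{eq:value}). If
$s=0$, then every $Z_i$ equals $1$, and $R(D)=0$. Thus $R(D)>0$ forces $s<0$,
and then $\ell(Q^*)=ND$ by Lemma~\ref{lem:mult}.

Finally, $L_s(Q)\ge R(D)$ also holds when $\ell(Q)=\infty$, because either
$s<0$ or $R(D)=0$. Since $L_{s'}(Q^*)\le R(D)$ for every $s'\le0$, the claims
about (\ref{eq:dual}) follow.
\end{IEEEproof}

\begin{remark}
Apart from existence, Assumption~\ref{as:reg} matters only when $s=0$. If
$s<0$, then (\ref{eq:min}) holds for every $Q$, and one may replace $q_n^*$
everywhere at once. Infinite values of $d$ are then allowed, and $Z_i>0$ almost
surely because $J(Q^*)<\infty$. If (\ref{eq:dual}) is attained at $s=0$, then
$R(D)=\inf_QI(Q)=0$. In that case $q_i^*=\nu_i$ by (\ref{eq:chain}), and the
conclusions hold for any $d$.
\end{remark}

Without stationarity, repeating the last step gives the recursion of
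\cite{SCK}. The argument is that of \cite{SSM}, arranged so that all terms are
nonnegative and no integrability condition is needed.

\begin{theorem}({\bf General solution})\label{th:general}
Let $R(D)<\infty$, let $Q^*$ be any minimizer, and let $s<0$ be a multiplier.
Put $g_n=0$ and, backward in time,
\begin{align*}
W_i(x^i,y^{i-1})&=\int e^{s\rho_i-g_i}\,d\nu_i,\\
g_{i-1}(x^{i-1},y^{i-1})&=-\int\log W_i\;p_i(dx_i|x^{i-1}).
\end{align*}
Then almost surely $W_i>0$ and $q_i^*=e^{s\rho_i-g_i}\nu_i/W_i$ for every $i$.
Moreover, $R(D)=sND-\E^*\log W_0$.
\end{theorem}
\begin{IEEEproof}
By induction, $g_i\ge0$ and $0\le W_i\le1$. Let $\tilde\gamma_i$ be the
distribution $\gamma$ of Lemma~\ref{lem:id} for $m=\nu_i$ and $c=g_i-s\rho_i$.
Under any $Q\in\cQ$, the distribution of $X_i$ given $(X^{i-1},Y^{i-1})$ is
$p_i$, so $\E_Q[-\log W_i]=\E_Q\,g_{i-1}$. Applying (\ref{eq:gibbs}) at times
$n,n-1,\dots,k$ shows that the terms $i\ge k$ of (\ref{eq:J}) add up to
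\[
\E_Q[-\log W_k]+\sum_{i=k}^n\E_Q\,\KL(q_i\|\tilde\gamma_i).
\]
Since $J(Q^*)<\infty$, each $W_k$ is positive almost surely. For $k=0$ the
first term does not depend on $Q$, and the sum vanishes at
$Q=\otimes_i\tilde\gamma_i$. By (\ref{eq:min}) the sum also vanishes at $Q^*$,
and both conclusions follow.
\end{IEEEproof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Examples}\label{sec:ex}

For an i.i.d.\ source and a single-letter distortion, repeated independent use
of an optimal single-letter test channel is a minimizer. It satisfies
Assumption~\ref{as:stat} with $S_i=X_i$. The next two examples mark the limits
of Theorem~\ref{th:main}.

\noindent{\it A multiplier is needed.} Let the $X_i$ be independent fair bits,
let $\cY_i=\{0,1\}$, and take $\rho_i=x_i+\mathbf 1\{x_i\ne y_i\}$ and $D=1/2$.
The only reproduction in the fidelity set is $Y^n=X^n$. Both of our assumptions
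hold, as does condition (A4) of \cite{CS}, since $d$ takes the value $0$. But
$\nu_i$ is uniform, so the right side of (\ref{eq:form}) has full support for
every real $s$. Thus (\ref{eq:form}) fails at this smallest feasible $D$.

\noindent{\it Stationary processes are not enough.} We pair a persistent
component with a memoryless one, as Stavrou, Tanaka and Tatikonda \cite{STT} do
in their Gaussian counterexample to dynamic reverse-waterfilling. Take $n=1$
and independent fair bits $U,V_0,V_1$. Let $X_i=(U,V_i)$ and
$Y_i=(\hat U_i,\hat V_i)$, let $\rho_i$ be the Hamming distance between $x_i$
and $y_i$ in $\{0,1\}^2$, and let $D=8/15$.

The average of $2^{-d(x^1,y^1)}$ over the eight source values is $45/128$ if
$\hat u_0=\hat u_1$, and $36/128$ otherwise. Apply (\ref{eq:gibbs}) with
$q=P_{X^1|Y^1}$, $m=\mu$ and $c=d\log2$, and average over $Y^1$. This gives
\begin{equation}\label{eq:ex}
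I(Q)+\ell(Q)\log2\ \ge\ \log(128/45).
\end{equation}
Equality holds exactly when $\hat U_0=\hat U_1$ and, given $Y^1$, the errors in
$U,V_0,V_1$ are independent with probabilities $\frac15,\frac13,\frac13$. These
three binary symmetric channels have invertible matrices and the source is
uniform, so equality forces $(\hat U_0,\hat V_0,\hat V_1)$ to be uniform.

Hence exactly one kernel achieves equality in (\ref{eq:ex}): it flips
$U,V_0,V_1$ independently with these probabilities and sets
$\hat U_1=\hat U_0$. It is nonanticipative and has $\ell=16/15=2D$. It is
therefore the unique minimizer, and $s=-\log2$ is a multiplier.

The optimal pair process $(X_i,Y_i)$ is stationary, and $\nu_0$ is uniform. At
$i=0$, formula (\ref{eq:form}) would flip both bits with the same probability
$e^s/(1+e^s)$, whereas the minimizer flips them with probabilities $\frac15$
and $\frac13$. So (\ref{eq:form}) fails for every $s$. In particular, (S2)
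cannot be removed from Assumption~\ref{as:stat}. Theorem~\ref{th:general}
supplies the missing term,
\[
g_0=\mathbf 1\{u\ne\hat u_0\}\log2+\log(4/3),
\]
which charges an error in $U$ for its repetition at time $1$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
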